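\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\PN}{P_{\mathrm{N}}}
\newcommand{\PA}{P_{\mathrm{A}}}
\newcommand{\HB}{\mathrm{H}_{\mathcal{B}}}
\newcommand{\Hr}{\mathrm{H}_{\mathrm{r}}}
\newcommand{\hatT}{\hat{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Bern}{\mathrm{Bern}}

\begin{document}
\title{A Short Proof of the Error Exponents of Low Complexity Tests for Outlier Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diao, Wang and Zhou (arXiv 2025) gave low complexity tests that locate the outliers in a list of sequences when neither the nominal nor the anomalous distribution is known. Their main theorem treats a sequential test for an unknown number of outliers, and bounds its expected stopping time and its three error exponents. We derive all four conclusions from one estimate, on the number of sample sizes at which the empirical distributions are far from the true ones in total divergence. The rest of the proof is deterministic. It takes no union bound over sequences and does not ask whether the reference sequence is an outlier. The same argument proves both fixed-length theorems of that paper. For its remaining test, which is sequential and knows the number of outliers, we show that a tie in the stopping rule invalidates the stated exponent, and we prove that exponent once the tie is excluded.
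\end{abstract}

\section{Introduction}
In outlier hypothesis testing (OHT), a detector observes $M$ independent sequences. More than half of them are drawn from a nominal distribution, and the others, called outliers, are drawn from an anomalous distribution. The detector must name the outliers without knowing either distribution. The problem arises, for instance, in the search for vacant wireless channels and in the monitoring of sensor networks~\cite{bu}.

A test is fixed-length if its sample size is set in advance, and sequential if the data determine when it stops. Error exponents of fixed-length tests were obtained by Li, Nitinawarat and Veeravalli~\cite{li2014} and by Zhou, Wei and Hero~\cite{zwh}. Sequential tests were analyzed in~\cite{liseq,diaoseq}. These tests enumerate the candidate sets of outliers, which Bu, Zou and Veeravalli~\cite{bu} avoided by clustering. Building on that work, Diao, Wang and Zhou~\cite{dwz} gave four tests that use only pairwise scores: fixed-length and sequential, each for a known and an unknown number of outliers. We take \cite[Theorem 4]{dwz}, on the sequential test for an unknown number, as their main theorem.

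The proof of that theorem~\cite[Appendices B and E]{dwz}, the only one we know, goes event by event. It treats late stopping under the null and the non-null hypotheses, false alarm, false reject, and four kinds of misclassification. Each of these eight events is reduced to pairs of sequences, bounded by the method of types and summed over time. In this paper, we show that a single estimate suffices.

\subsection{Main Contributions}
Let $J_k$ be the sum, over the $M$ sequences, of the divergence between the empirical distribution at time $k$ and the true distribution. We bound the expected number of times at which $J_k$ reaches a given level. This bound involves neither the test nor its scoring function. It controls the error probabilities because a wrong decision needs one such time, and it controls the stopping time because every additional sample needs one. Moreover, correct identification and prompt stopping follow from the same deterministic implication, with the two thresholds of the test exchanged. The whole proof of the main theorem consists of Section~\ref{sec:prelim} and Appendices~\ref{app:lemmas} and~\ref{app:main}.

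Our theorems are numbered as in~\cite{dwz}. Theorems~\ref{th:1}, \ref{th:3} and~\ref{th:4} have the tests and the exponents given there. Theorem~\ref{th:2} needs one more condition in the stopping rule, and we show that it is false without it. As in the proofs of~\cite{dwz}, the stopping time is bounded for each given pair of distributions once the initial sample size is large. We also show that the required size must depend on the pair.

\subsection{Other Related Studies}
Our tools are classical. The tail bound for the empirical divergence goes back to Hoeffding~\cite{hoeffding} and is summed over time in~\cite[Theorem 11.2.1]{cover}. The exponential moment that we use is Shtarkov's sum~\cite{shtarkov}. Reading an error exponent off a divergence ball inside a decision region is the viewpoint of~\cite{hoeffding,tuncel}, and Li and Wang~\cite{liwang} use sums of divergences over several sequences in sequential composite testing. Hjort and Fenstad~\cite{hjort} studied how many times an estimator misses its target, and Manole and Ramdas~\cite{manole} gave time-uniform bounds for the empirical divergence. The ordering arguments for the fixed-length tests come from~\cite{bu,dwz}. What we add is the reduction of all the guarantees to one count.

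Low complexity tests have since been developed for continuous observations~\cite{zhu} and for sequence matching~\cite{zhoumatch}.

\subsection*{Notation}
Write $[M]=\{1,\ldots,M\}$. The alphabet $\calX$ is finite, $\calP(\calX)$ is its probability simplex, and $D(\cdot\|\cdot)$ is the Kullback--Leibler (KL) divergence in nats. For $x^k\in\calX^k$, put $P(x^k)=\prod_{m\le k}P(x_m)$. The type of $x^k$ is its empirical distribution. A type is fixed by $|\calX|$ counts between $0$ and $k$, so there are at most $(k+1)^{|\calX|}$ types. An infimum over the empty set is $\infty$.

\section{Problem Formulation and Existing Results}
Fix $(\PN,\PA)\in\calP(\calX)^2$. The $M$ sequences are independent, and the $i$-th is i.i.d. with law $P_i$. Under the hypothesis $\HB$, where $\calB\subset[M]$ and $0<|\calB|<M/2$, we have $P_i=\PA$ for $i\in\calB$ and $P_i=\PN$ otherwise. A test has an integer parameter $n\ge2$ and decides after $\tau$ symbols of each sequence. Fixed-length tests have $\tau=n$, and sequential tests have $\tau\ge n-1$. The \emph{exponent} of an error of probability $p_n$ is $\liminf_{n\to\infty}-\frac1n\log p_n$.

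\subsection{Case of Known Number of Outliers}
The test is told $t=|\calB|$. It errs if it outputs a set other than $\calB$. The exponent of this error is denoted by $E_\calB$.

\subsection{Case of Unknown Number of Outliers}
There is now also a null hypothesis $\Hr$, under which every $P_i$ equals $\PN$. The test either declares $\Hr$ or outputs a set. Under $\HB$, outputting any set other than $\calB$ is a \emph{misclassification}, and declaring $\Hr$ is a \emph{false reject}. Under $\Hr$, outputting a set is a \emph{false alarm}. The three exponents are denoted by $E_{\beta_\calB}$, $E_{\zeta_\calB}$ and $E_{\rm fa}$. The upper bound $T$ on $|\calB|$ in~\cite{dwz} is not used by the tests, so we omit it.

\subsection{Existing Scoring and Exponent Functions}
A \emph{scoring function} is a map $f:\calP(\calX)^2\to[0,\infty]$ that vanishes exactly on the diagonal. The two analyzed in~\cite{dwz} are the KL divergence and the generalized Jensen--Shannon (GJS) divergence $D(P\|\frac{P+Q}2)+D(Q\|\frac{P+Q}2)$. The bounds of~\cite{dwz} are expressed through
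\begin{align}
\Omega(P,P',\lambda)&:=\inf_{f(Q_1,Q_2)\le\lambda}D(Q_1\|P)+D(Q_2\|P'),\label{omega}\\
\Upsilon(P,\lambda)&:=\inf_{f(Q_1,Q_2)\ge\lambda}D(Q_1\|P)+D(Q_2\|P),\label{upsilon}\\
\eta(P,P')&:=\inf_{f(Q_1,Q_2)\le f(Q_3,Q_2)}D(Q_1\|P)+D(Q_2\|P')+D(Q_3\|P'),\\
\gamma(P,P')&:=\inf_{f(Q_1,Q_3)\le f(Q_1,Q_2)}D(Q_1\|P)+D(Q_2\|P)+D(Q_3\|P'),
\end{align}
where $Q_1,Q_2,Q_3$ range over $\calP(\calX)$. We abbreviate
\begin{align}
\Delta(a,b):=\min\{\Upsilon(\PN,a),\,\Upsilon(\PA,a),\,\Omega(\PN,\PA,b),\,\Omega(\PA,\PN,b)\}.
\end{align}
We also write $\eta^*:=\min\{\eta(\PA,\PN),\eta(\PN,\PA)\}$ and $\gamma^*:=\min\{\gamma(\PA,\PN),\gamma(\PN,\PA)\}$.

\section{Main Results for the Case of Known Number of Outliers}
\subsection{Preliminaries}\label{sec:prelim}
This subsection serves all four tests. Fix the true hypothesis. Its \emph{classes} are $\calB$ and $[M]\setminus\calB$ under $\HB$, and $[M]$ alone under $\Hr$. Write $i\sim j$ if $i$ and $j$ lie in the same class. Let $\hatT_{i,k}$ be the type of the first $k$ symbols of sequence $i$. The tests work with the scores
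\begin{align}
s_k(i,j):=f(\hatT_{i,k},\hatT_{j,k}),\qquad S_k:=\max_{i\ne j}s_k(i,j),
\end{align}
and the analysis works with the total divergence
\begin{align}
J_k:=\sum_{i\in[M]}D(\hatT_{i,k}\|P_i).
\end{align}
The following lemma is the only probabilistic step in the proofs of the four theorems.

\begin{lemma}\label{lem:count}
Fix $a\in[0,\infty]$ and consider any test with $\tau\ge n-1$.
\begin{enumerate}
\item[(i)] An error that can occur only when $J_\tau\ge a$ has exponent at least $a$.
\item[(ii)] Suppose that $a>0$ and that the test never continues past a time $k\ge n-1$ with $J_k<a$. Then $\bbE[\tau]\le n$ for all $n\ge n_0$, where $n_0$ depends only on $a$ and $M|\calX|$.
\end{enumerate}
\end{lemma}

To pass from $J_k$ to the scores, take $i\ne j$. The pair $(\hatT_{i,k},\hatT_{j,k})$ is a candidate in \eqref{omega} and \eqref{upsilon}, and its two divergences are terms of $J_k$. Therefore
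\begin{align}
s_k(i,j)\le b\ &\Longrightarrow\ J_k\ge\Omega(P_i,P_j,b),\label{close}\\
s_k(i,j)\ge a\text{ and }i\sim j\ &\Longrightarrow\ J_k\ge\Upsilon(P_i,a).\label{far}
\end{align}
Since also $s_k(i,i)=0$, we obtain for $a>0$ and $b\ge0$ that
\begin{align}\label{key}
J_k<\Delta(a,b)\ \Longrightarrow\
\begin{cases}
s_k(i,j)<a&\text{for all }i\sim j,\\
s_k(i,j)>b&\text{for all }i\not\sim j.
\end{cases}
\end{align}

The sequential tests have two thresholds, which satisfy
\begin{align}\label{thresholds}
0<\lambda_1\le\lambda_2<\min\{f(\PA,\PN),\,f(\PN,\PA)\}.
\end{align}
Call $f$ \emph{regular} if, for all $P$ and $P'$, we have $f(Q_m,Q_m')\to f(P,P')$ whenever $D(Q_m\|P)+D(Q'_m\|P')\to0$.

\begin{lemma}\label{lem:pos}
The KL divergence is regular, and so is every continuous $f$, including the GJS divergence. If $f$ is regular and \eqref{thresholds} holds, then $\Delta(\lambda_1,\lambda_2)>0$.
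\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. Each test below selects a reference index $l$, which is drawn at random in~\cite{dwz}. The theorems hold however $l$ is selected and however equal scores are ordered.

\subsection{Low Complexity Fixed-length Test}
\subsubsection{Test Design and Asymptotic Intuition}
Algorithm~\ref{alg:1} sorts the sequences twice. Once the types are accurate, each sorted list consists of one class followed by the other, so its middle entry is nominal.

\begin{algorithm}[ht]
\caption{Fixed-length test for known $t$ \cite[Algorithm 1]{dwz}}\label{alg:1}
\begin{algorithmic}[1]
\State Select $l\in[M]$ and list the indices $i\in[M]$ in non-increasing order of $s_n(i,l)$.
\State Let $i^*$ be the index in position $\lceil M/2\rceil$.
\State Output the $t$ indices $i$ with the largest values of $s_n(i,i^*)$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Results and Discussions}
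The first bound is the following.
\begin{theorem}[{\cite[Theorem 1]{dwz}}]\label{th:1}
For every scoring function, every pair $(\PN,\PA)$ and every $\calB$ of size $t$, Algorithm~\ref{alg:1} has $E_\calB\ge\eta^*$.
\end{theorem}
Appendix~\ref{app:1} proves this by showing that the test is correct whenever $J_n<\eta^*$. The KL case is due to~\cite{bu}.

\subsection{Low Complexity Sequential Test}
\subsubsection{Test Design and Asymptotic Intuition}
Algorithm~\ref{alg:2} waits until enough sequences are clearly near the reference and enough are clearly far from it. It differs from \cite[Algorithm 2]{dwz} only in the condition $\max\{|\calC_1|,|\calC_2|\}>t$. The condition is needed because two sets of size $t$ do not reveal which one holds the outliers.

\begin{algorithm}[ht]
\caption{Sequential test for known $t$, run for $k=n-1,n,\ldots$}\label{alg:2}
\begin{algorithmic}[1]
\State Select $l\in[M]$. Put $\calC_1=\{i:s_k(i,l)\le\lambda_1\}$ and $\calC_2=\{i:s_k(i,l)>\lambda_2\}$.
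\State Stop if $\min\{|\calC_1|,|\calC_2|\}\ge t$ and $\max\{|\calC_1|,|\calC_2|\}>t$. Otherwise go on to $k+1$.
\State On stopping, output the $t$ lowest-scoring indices of $\calC_1$ if $|\calC_1|\le|\calC_2|$, and the $t$ highest-scoring indices of $\calC_2$ if not.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Results and Discussions}
With this change, the bound stated in~\cite{dwz} holds.
\begin{theorem}[{corrected form of \cite[Theorem 2]{dwz}}]\label{th:2}
Assume \eqref{thresholds}. For every $\calB$ of size $t$, Algorithm~\ref{alg:2} has
\begin{align}\label{th2bound}
E_\calB\ge\min\{\Omega(\PN,\PA,\lambda_1),\,\Upsilon(\PN,\lambda_2)\}.
\end{align}
If $f$ is regular, then also $\bbE[\tau]\le n$ for all sufficiently large $n$.
\end{theorem}
The proof is in Appendix~\ref{app:2}. Without the added condition, \eqref{th2bound} fails for all small $\lambda_1$, with either divergence and any two distinct distributions of full support. This is shown in Appendix~\ref{app:counter}.

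\section{Main Results for the Case of Unknown Number of Outliers}
\subsection{Low Complexity Fixed-length Test}
\subsubsection{Test Design and Asymptotic Intuition}
Algorithm~\ref{alg:3} first asks whether any two sequences look different. If so, it clusters around the reference and the sequence farthest from it. These lie in different classes once the types are accurate.

\begin{algorithm}[ht]
\caption{Fixed-length test for an unknown number of outliers \cite[Algorithm 3]{dwz}}\label{alg:3}
\begin{algorithmic}[1]
\State If $S_n\le\lambda$, declare $\Hr$ and halt.
\State Select $l\in[M]$ and let $i^*$ maximize $s_n(i,l)$ over $i$.
\State Assign each $i\in[M]$ to a center $c\in\{l,i^*\}$ that minimizes $s_n(i,c)$. Output the smaller cluster.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Results and Discussions}
There are now three exponents to bound.
\begin{theorem}[{\cite[Theorem 3]{dwz}}]\label{th:3}
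For every scoring function, every pair $(\PN,\PA)$, every $\lambda\ge0$ and every $\calB$, Algorithm~\ref{alg:3} has
\begin{align}
E_{\beta_\calB}&\ge\min\{\eta^*,\gamma^*\},\\
E_{\zeta_\calB}&\ge\max\{\Omega(\PA,\PN,\lambda),\,\Omega(\PN,\PA,\lambda)\},\\
E_{\rm fa}&\ge\Upsilon(\PN,\lambda).
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:3}.

\subsection{Low Complexity Sequential Test}
\subsubsection{Test Design and Asymptotic Intuition}
Algorithm~\ref{alg:4} treats a score between the thresholds as undecided. It must stop once the scores within classes are below $\lambda_1$ and those across classes are above $\lambda_2$. It cannot err as long as the former are below $\lambda_2$ and the latter are above $\lambda_1$. Both conditions are instances of \eqref{key}.

\begin{algorithm}[ht]
\caption{Sequential test for an unknown number of outliers \cite[Algorithm 4]{dwz}, run for $k=n-1,n,\ldots$}\label{alg:4}
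\begin{algorithmic}[1]
\State If $S_k\le\lambda_1$, stop and declare $\Hr$.
\State If $S_k>\lambda_2$, select $l\in[M]$ and put $\calC_1=\{i:s_k(i,l)<\lambda_1\}$ and $\calC_2=\{i:s_k(i,l)>\lambda_2\}$. If these two sets cover $[M]$, stop and output the smaller one.
\State If the test has not stopped, go on to $k+1$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Results and Discussions}
We now state the main theorem.
\begin{theorem}[{\cite[Theorem 4]{dwz}}]\label{th:4}
Let $f$, $(\PN,\PA)$ and $(\lambda_1,\lambda_2)$ satisfy \eqref{thresholds}. For every $\calB$, Algorithm~\ref{alg:4} has
\begin{align}
E_{\beta_\calB}&\ge\min\{\Omega(\PN,\PA,\lambda_1),\,\Omega(\PA,\PN,\lambda_1),\,\Upsilon(\PN,\lambda_2),\,\Upsilon(\PA,\lambda_2)\}=\Delta(\lambda_2,\lambda_1),\label{main:mis}\\
E_{\zeta_\calB}&\ge\max\{\Omega(\PA,\PN,\lambda_1),\,\Omega(\PN,\PA,\lambda_1)\},\label{main:fr}\\
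E_{\rm fa}&\ge\Upsilon(\PN,\lambda_2).\label{main:fa}
\end{align}
If $f$ is the KL divergence, the GJS divergence or any other regular scoring function, then for all sufficiently large $n$ we also have $\bbE[\tau]\le n$ under $\Hr$ and under every $\HB$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We compare it with~\cite{dwz} in three respects.

First, consider the stopping time claim, called the expected stopping time universality constraint in~\cite{dwz}. Its definition there is worded uniformly over all pairs of distributions, while the proof there fixes the pair and then takes $n$ large. We prove the latter statement, and the required $n$ depends on the pair only through $\Delta(\lambda_1,\lambda_2)$. Regularity serves only to make this number positive, and the corresponding positivity of $\Omega$ and $\Upsilon$ is used without proof in~\cite{dwz}. Appendix~\ref{app:counter} shows that the uniform statement fails for every large $n$, and that some assumption on $f$ is needed.

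Second, \cite[Appendix E]{dwz} bounds the event $\{\tau>k\}$ by $\{\lambda_1<S_k\le\lambda_2\}$. The test also continues when $S_k>\lambda_2$ and some $s_k(i,l)$ lies in $[\lambda_1,\lambda_2]$. Our argument covers this case with no extra step.

Third, working with all $M$ sequences at once improves \eqref{main:fr} by the factor $|\calB|$. Match the outliers with distinct nominal sequences. At a false reject, each of these $|\calB|$ disjoint pairs contributes at least the right side of \eqref{main:fr} to $J_\tau$, and Lemma~\ref{lem:count}(i) applies. The price is a polynomial prefactor of degree $M|\calX|$ in place of $2|\calX|$, which does not affect the theorem.

\section{Conclusion}
The error exponents and the expected stopping times of the four tests all follow from counting the times at which the total empirical divergence is large. The count does not depend on the test, so the analysis of a new test based on types reduces to finding the divergence levels below which it stops and below which it is correct. Our proofs keep at most three terms of $J_k$. It would be interesting to know whether keeping all of them yields the exact exponents.

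\appendix

\subsection{Proof of Lemmas~\ref{lem:count} and~\ref{lem:pos}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $d=M|\calX|$. If the data $(x_1^k,\ldots,x_M^k)$ have positive probability and types $(Q_1,\ldots,Q_M)$, then $e^{kJ_k}=\prod_iQ_i(x_i^k)/P_i(x_i^k)$. Hence the data with these types contribute at most $\sum_{x_1^k,\ldots,x_M^k}\prod_iQ_i(x_i^k)=1$ to $\bbE[e^{kJ_k}]$. Counting the tuples of types gives $\bbE[e^{kJ_k}]\le(k+1)^d$.

We may assume $0<a<\infty$, since $a=0$ is trivial and $a=\infty$ follows from the finite cases. Let $N$ be the number of $k\ge n-1$ with $J_k\ge a$. By Markov's inequality,
\begin{align}\label{count}
\bbE[N]\le\sum_{k\ge n-1}(k+1)^de^{-ka}\le n^de^{-(n-1)a}\sum_{j\ge0}(j+1)^de^{-ja},
\end{align}
where we put $k=n-1+j$ and used $n+j\le n(j+1)$. The last series converges and does not depend on $n$.

In (i), the error implies $N\ge1$, so its probability is at most $\bbE[N]$. In (ii), $N$ counts every $k$ with $n-1\le k<\tau$, so $\tau\le n-1+N$. Both claims now follow from \eqref{count}.
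\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Let $D(Q_m\|P)+D(Q'_m\|P')\to0$. Pinsker's inequality $\|Q-P\|_1^2\le2D(Q\|P)$ gives $(Q_m,Q'_m)\to(P,P')$, which settles continuous $f$. As the two divergences are eventually finite, $Q_m$ and $Q'_m$ eventually have the same supports as $P$ and $P'$, respectively. So $D(Q_m\|Q'_m)\to D(P\|P')$ term by term, infinite terms included.

Suppose that $\Delta(\lambda_1,\lambda_2)=0$, and take a minimizing sequence for an infimum that vanishes. For $\Upsilon$, its scores are at least $\lambda_1$ and tend to $0$. For $\Omega$, they are at most $\lambda_2$ and tend to $f(\PA,\PN)$ or $f(\PN,\PA)$. Both contradict \eqref{thresholds}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:1} (Fixed-length Test, Known Number)}\label{app:1}
We first note that
\begin{align}\label{order}
J_n<\eta^*\ \Longrightarrow\ s_n(j,l)<s_n(i,l)\quad\text{for all }i,j,l\text{ with }j\sim l\text{ and }i\not\sim l.
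\end{align}
Indeed, suppose $s_n(i,l)\le s_n(j,l)$. If $j\ne l$, then $(\hatT_{i,n},\hatT_{l,n},\hatT_{j,n})$ is feasible for $\eta(P_i,P_l)$. If $j=l$, then $s_n(i,l)=0$ and $(\hatT_{i,n},\hatT_{l,n},P_l)$ is feasible. Either way $\eta^*\le J_n$.

Let $J_n<\eta^*$. By \eqref{order}, $\calB$ fills the first $t$ or the last $t$ positions of the list. Since $t<\lceil M/2\rceil\le M-t$, we have $i^*\notin\calB$. By \eqref{order} with $i^*$ in place of $l$, the output is $\calB$. Lemma~\ref{lem:count}(i) finishes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:2} (Sequential Test, Known Number)}\label{app:2}
Suppose that the test stops with $J_\tau$ below the right side of \eqref{th2bound}. If $l\in\calB$, then $\calC_1\subseteq\calB$ by \eqref{close}. If $l\notin\calB$, then $\calC_2\subseteq\calB$ by \eqref{far}. By the stopping rule, the set contained in $\calB$ equals $\calB$ and the other set is strictly larger. So the output is $\calB$, and Lemma~\ref{lem:count}(i) gives \eqref{th2bound}.

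If the test reaches a time $k$ with $J_k<\Delta(\lambda_1,\lambda_2)$, then $\calC_1$ and $\calC_2$ are the two classes by \eqref{key}. These have sizes $t$ and $M-t>t$, so the test stops. Now apply Lemmas~\ref{lem:count}(ii) and~\ref{lem:pos}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:3} (Fixed-length Test, Unknown Number)}\label{app:3}
A false alarm needs a score above $\lambda$ between two nominal sequences. A false reject needs both scores between an outlier and a nominal sequence to be at most $\lambda$. The bounds on $E_{\rm fa}$ and $E_{\zeta_\calB}$ thus follow from \eqref{far}, \eqref{close} and Lemma~\ref{lem:count}(i).

Suppose that a set is output and $J_n<\min\{\eta^*,\gamma^*\}$. By \eqref{order}, the centers $l$ and $i^*$ lie in different classes. Given $i$, let $c$ be the center in its class and $c'$ the other one. If $s_n(i,c')\le s_n(i,c)$, then $(\hatT_{i,n},\hatT_{c,n},\hatT_{c',n})$ is feasible for $\gamma(P_i,P_{c'})$, and when $i=c$ so is $(\hatT_{i,n},P_i,\hatT_{c',n})$. This would give $\gamma^*\le J_n$. Hence every $i$ joins the center in its own class, and the output is $\calB$. Apply Lemma~\ref{lem:count}(i).\hfill$\square$

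\subsection{Proof of Theorem~\ref{th:4} (Sequential Test, Unknown Number)}\label{app:main}
\subsubsection{Expected Stopping Time}
Suppose that the test reaches a time $k$ with $J_k<\Delta(\lambda_1,\lambda_2)$. By \eqref{key}, all scores within a class are below $\lambda_1$ and all scores across classes are above $\lambda_2$. So the test stops, in step 1 under $\Hr$ and in step 2 under $\HB$. Lemmas~\ref{lem:count}(ii) and~\ref{lem:pos} give $\bbE[\tau]\le n$ for all large $n$.

\subsubsection{Error Exponents}
By Lemma~\ref{lem:count}(i), it suffices to show that each error forces $J_\tau$ to be at least the claimed exponent.

At a false alarm, two nominal sequences have a score above $\lambda_2$. Thus \eqref{far} gives \eqref{main:fa}.

At a false reject, $s_\tau(i,j)\le\lambda_1$ and $s_\tau(j,i)\le\lambda_1$ for any $i\in\calB$ and $j\notin\calB$. Thus \eqref{close} gives \eqref{main:fr}.

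Finally, suppose that a set is output and $J_\tau<\Delta(\lambda_2,\lambda_1)$. By \eqref{key}, no $i\sim l$ lies in $\calC_2$ and no $i\not\sim l$ lies in $\calC_1$. The two sets cover $[M]$, so they are the two classes, and the smaller one is $\calB$. This gives \eqref{main:mis}.\hfill$\square$

\subsection{Justification of the Conditions in Theorems~\ref{th:2} and~\ref{th:4}}\label{app:counter}
The following examples are not used in the proofs above.

\subsubsection{The Added Stopping Condition}
Remove the condition $\max\{|\calC_1|,|\calC_2|\}>t$ from Algorithm~\ref{alg:2}, and draw $l$ uniformly and independently of the data. Let $f$ be the KL or GJS divergence, let $\PN\ne\PA$ have full support, and fix $\lambda_2$ as in \eqref{thresholds}. For every $\lambda_1\le\lambda_2$, the right side of \eqref{th2bound} is at least $\Delta(\lambda_2,\lambda_2)$, which is positive by Lemma~\ref{lem:pos}. Choose $R\ne\PN$ so close to $\PN$ that
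\begin{align}
f(R,\PN)<\lambda_2\quad\text{and}\quad(M-2t)D(R\|\PN)<\Delta(\lambda_2,\lambda_2),
\end{align}
and take any $0<\lambda_1<f(R,\PN)$.

Let $k=n-1$, choose types $R_k\to R$ of length $k$, and fix a set $\calG$ of $t$ nominal indices. Consider the event that, at time $k$,
\begin{itemize}
\item the reference $l$ lies in $\calG$;
\item $\|\hatT_{i,k}-P_i\|_1<\varepsilon$ for all $i\in\calG\cup\calB$;
\item the remaining $M-2t$ sequences have type $R_k$.
\end{itemize}
For a small fixed $\varepsilon$ and large $k$, continuity gives $\calC_1=\calG$ and $\calC_2=\calB$ on this event. The test then stops and wrongly outputs $\calG$. A nominal sequence has type $R_k$ with probability at least $(k+1)^{-|\calX|}e^{-kD(R_k\|\PN)}$~\cite[Theorem 11.1.4]{cover}. Independence and the law of large numbers therefore give $E_\calB\le(M-2t)D(R\|\PN)$, which violates \eqref{th2bound}.

\subsubsection{Dependence on the Distributions}
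Run Algorithm~\ref{alg:4} with the GJS divergence, $\PN=\Bern(0)$ and one outlier of law $\Bern(p)$. The function $g(q)=f(\Bern(q),\PN)$ is convex, nonnegative and zero only at $0$, so it is strictly increasing. Take $\lambda_1=g(1/4)$ and $\lambda_2=g(1/2)$. The test cannot stop while the outlier's frequency of ones lies in $(1/4,1/2]$. For $1/4<p<1/2$ and large $n$, the strong law thus gives $\bbE[\tau]=\infty$.

Restricting to pairs that satisfy \eqref{thresholds} does not restore $\bbE[\tau]\le n$. Let $\pi_n(p)$ be the probability that the frequency lies in $(1/4,1/2]$ at each of the times $n-1$, $n$ and $n+1$. Then $\bbE[\tau]\ge n-1+3\pi_n(p)$. The central limit theorem gives $\pi_n(1/2)\to1/2$, and $\pi_n$ is a polynomial in $p$. So for every large $n$ there is a $p>1/2$ with $\bbE[\tau]>n$, and every $p>1/2$ satisfies \eqref{thresholds}.

\subsubsection{Regularity of the Scoring Function}
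Let $f(P,Q)=1+\|P-Q\|_1$ for $P\ne Q$, and $f(P,P)=0$. Take $\PN=\Bern(1/2)$, $\PA=\Bern(1/4)$, $\lambda_1=1/2$ and $\lambda_2=5/4$, so that \eqref{thresholds} holds. Algorithm~\ref{alg:4} can stop at time $k$ only if all types coincide or two of them are more than $1/4$ apart. Under $\Hr$, both events have vanishing probability as $k\to\infty$. Hence $\tau\ge n+1$ with probability tending to one, and $\bbE[\tau]>n$ for all large $n$.

\end{document}
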